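# Learning from non-identical sampling with an unknown convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study classification from samples whose marginal distributions converge like $i^{-b}$ in the dual of a Hölder space $C^s$, when $b$ is not known. For the support vector machine with a Gaussian kernel in any dimension $n\ge2$, we determine all learning rates, as functions of $b$, that one data-dependent choice of the regularization parameter can achieve. Below saturation, one choice is optimal throughout $[b_1,b_2]$ exactly when $b_1\ge sb_2$. We also determine all dimension-free rates of arbitrary algorithms that may use unlabelled points from the limit distribution. Such points leave the optimal rate for a known $b$ unchanged. For an unknown $b$ they help exactly when the variance power is positive.

**Keywords** Non-identical sampling · Support vector machine · Parameter choice · Adaptation · Unlabelled data

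**Mathematics Subject Classifications (2020)** 68T05 · 62H30 · 62C20

## 1 Introduction

Let $(X,d)$ be a compact metric space and $Y=\{1,-1\}$. A probability measure $\rho$ on $X\times Y$ has a marginal $\rho_X$, conditional distributions $\rho_x$ and a regression function $f_\rho(x)=\int y\,d\rho_x$. The *misclassification error* of a classifier $\mathcal C:X\to Y$ is $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$. It is smallest for the *Bayes rule* $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$, and

$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X. \tag{1.1}$$

Let $\phi(t)=\max\{1-t,0\}$ be the hinge loss and $\mathcal E(f)=\int\phi(yf(x))\,d\rho$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the support vector machine returns the sign of

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\left\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\right\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)). \tag{1.2}$$

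We use the sampling model of Xiao and Pan [16], which goes back to [6, 12]. The pairs $(x_i,y_i)$ are independent and share the conditional distributions $\rho_x$, but $x_i$ has its own marginal $\rho_X^{(i)}$. Errors are measured under the limit $\rho_X$. The norm of $C^s(X)$ is the supremum norm plus the Hölder seminorm.

**Definition 1** Fix $0<s\le1$, $0<\beta<1$ and a *variance power* $0\le\tau\le1$. For $0<b<\infty$ and $L\ge1$, the class $\mathcal P_b(L)$ consists of the problems with $\|f_\rho\|_{C^s(X)}\le L$ that satisfy

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le Li^{-b},\qquad i\in\mathbb N, \tag{1.3}$$

$$\min_{f\in\mathcal H_K}\left\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2\right\}\le L\lambda^\beta,\qquad 0<\lambda\le1, \tag{1.4}$$

and, for $\nu=\rho_X$ and every $\nu=\rho_X^{(i)}$,

$$\int(f-f_c)^2d\nu\le L\left(\int|f_\rho|\,|f-f_c|\,d\nu\right)^\tau\qquad\text{whenever }\|f\|_\infty\le1. \tag{1.5}$$

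In $\mathcal P_\infty(L)$, condition (1.3) is replaced by $\rho_X^{(i)}=\rho_X$ for all $i$.

These are the distributional hypotheses of [16, Theorem 3] for the hinge loss, with the variance condition imposed on the limit as well. Throughout, we write

$$\bar b=\min\{b,1\},\qquad a=\frac{2\beta}{1-\beta},\qquad \alpha=\frac sa.$$

For a $C^\infty$ kernel and $\tau=0$, Xiao and Pan obtain learning rates with exponent arbitrarily close to $\min\{\frac12,\frac{2\beta\bar b}{1+2\beta}\}$. They take $\lambda=m^{-2\bar b/(1+2\beta)}$, so the user has to know $b$. But $b$ describes the distance to a distribution that need never have been sampled. We ask which rates remain possible without this knowledge.

Further upper bounds in this model appear in [3, 6]. For much larger classes of processes, consistency is known with a parameter that depends on the process [10, 14]. In several other models of distribution shift, ignorance of the shift costs essentially nothing [4, 7, 11]. Unlabelled target points are used to tune kernel methods in [15]. The closest negative result is due to Hanneke, Kpotufe and Mahdaviyeh [5]. For hierarchies of hypothesis classes with unknown transfer exponents, they show that adaptive rates can be slower than oracle rates. Our aim is to find the exact trade-off between all values of $b$ in (1.3).

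**Definition 2** An algorithm *attains* a function $\Theta:(0,\infty]\to[0,\infty)$ if, for all $b$, $L$ and $\varepsilon>0$, its output $\mathcal C$ satisfies

$$\lim_{m\to\infty}\ \sup_{\mathcal P_b(L)}\operatorname{Prob}\left\{\mathcal R(\mathcal C)-\mathcal R(f_c)>m^{-\Theta(b)+\varepsilon}\right\}=0.$$

The algorithm may depend on $s,\beta,\tau$, but not on $b$ or $L$. A *parameter rule* is an algorithm $\operatorname{sgn}f_{\mathbf z,\lambda(\mathbf z)}$, where $\lambda(\mathbf z)$ is measurable and $\lambda(\mathbf z)\ge m^{-A}$ for some constant $A$.

We state the answer for a Gaussian kernel $K(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ of fixed width. The first theorem concerns scheme (1.2).

**Theorem 1** *Let $K$ be Gaussian on $X=[0,1]^n$ with $n\ge2$, and let $\tau<1$. Define $T_\theta(\infty)=\theta$ and*

$$T_\theta(b)=\min\left\{\theta,\ (b-\alpha\theta)_+,\ \frac{2\beta\bar b}{1+\beta}\right\},\qquad b<\infty.$$

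*Some parameter rule attains $\Theta$ if and only if $\Theta\le T_\theta$ for some $0\le\theta\le\frac1{2-\tau}$.*

The Hölder index $s$ does not occur in the exponents of [16]. It turns out to determine how accurately $b$ must be known.

**Corollary 1** *In the setting of Theorem 1, let $0<b_1\le b_2\le\min\{1,\frac{1+\beta}{2\beta(2-\tau)}\}$. At each $b\in[b_1,b_2]$ the best exponent of a parameter rule is $\frac{2\beta b}{1+\beta}$. A single rule achieves it on the whole interval if and only if $b_1\ge sb_2$.*

The second theorem allows every algorithm and supplies information about the limit.

**Theorem 2** *Let $K$ be Gaussian, $\tau<1$ and $0\le u<\infty$. Suppose the algorithm also receives $\lceil m^u\rceil$ independent unlabelled points drawn from $\rho_X$. Define $U_\theta(\infty)=\theta$ and*

$$U_\theta(b)=\min\left\{\theta,\ \max\left\{b-\alpha\theta,\ \min\left\{u,\frac{\tau b}{\tau+\alpha}\right\}\right\}\right\},\qquad b<\infty.$$

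*The following are equivalent.*

1. *For every $n$, some algorithm attains $\Theta$ on $[0,1]^n$.*
2. *Some algorithm attains $\Theta$ on the Hilbert cube $\prod_{j\ge1}[0,2^{-j}]\subset\ell^2$.*
3. *$\Theta\le U_\theta$ for some $0\le\theta\le\frac1{2-\tau}$.*

*Without unlabelled points, the same statement holds with $u=0$.*

**Remark 1** Suppose a parameter rule, for example one based on cross-validation, has exponent $\theta>0$ for identical sampling. By Theorem 1 it has no polynomial rate when $b\le\alpha\theta$. In particular, no rule achieves the rates of [16, Theorem 1] for all $b$. The examples proving this also satisfy the stronger $L^1$ approximation condition (1.6) of [16].

**Remark 2** For a known $b$, Theorem 2 gives the exponent $\min\{\frac1{2-\tau},\frac b{1+\alpha}\}$, whatever $u$ is. An exponent that is positive for every $b$ is attainable exactly when both $u$ and $\tau$ are positive. For example, take $s=1$, $\beta=\frac13$ and $\tau=b=\frac12$. The best exponent is $\frac14$. An algorithm that is optimal for identical sampling has exponent $0$, which $m$ unlabelled points can raise to $\frac16$ and no further.

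**Remark 3** All rates are worst-case rates, so the hard problems may depend on $m$. Theorem 1 is exact in each dimension $n\ge2$. For arbitrary algorithms in a fixed dimension, our lower bound loses $O(1/n)$ in the exponents, and we do not determine the exact trade-off there.

Section 2 describes the algorithms for a general kernel. Section 3 contains the upper and lower estimates, and Section 4 combines them.

## 2 Framework with a general kernel

Let $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$, and let $\mathcal N(\eta)$ be the number of balls of radius $\eta$ in $C(X)$ needed to cover $B_1$.

**Definition 3** The kernel is *Lipschitz* if $\|K_x-K_{x'}\|_K\le C\,d(x,x')$ for some $C$, where $K_x=K(x,\cdot)$. It has *complexity exponent* $r>0$ if $\log\mathcal N(\eta)\le C_r\eta^{-r}$ for all $\eta>0$.

For integers $k\ge0$ put
$$\Delta_k=2^{-k},\qquad R_k=\Delta_k^{-1/a}\log m.$$
Given $0\le\theta\le1$, let $k_m$ be the largest $k$ such that

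$$\Delta_k\ge m^{-\theta},\qquad \log\mathcal N(\Delta_k/R_k)+\log m\le m\Delta_k^{2-\tau}. \tag{2.1}$$

Both inequalities then hold for all $k\le k_m$. We call $\theta$ *feasible* if $k_m$ exists for large $m$ and $\Delta_{k_m}=m^{-\theta+o(1)}$.

With complexity exponent $r$, substitution in (2.1) shows that every $\theta\le(2-\tau+r+r/a)^{-1}$ is feasible. If every $r>0$ is a complexity exponent, then every $\theta\le\frac1{2-\tau}$ is feasible.

Let $\pi f=\max\{-1,\min\{f,1\}\}$, $I=\{1,\dots,m\}$ and $J=\{i\in I:i>m/2\}$.

**Algorithm A** Put $R=R_{k_m}$. Use (1.2) with the smallest $\lambda\ge(mR^2)^{-1}$ for which $\|f_{\mathbf z,\lambda}\|_K\le R$.

This is a parameter rule. It is well defined because $\|f_{\mathbf z,\lambda}\|_K^2\le1/\lambda$ and, by strong convexity, $f_{\mathbf z,\lambda}$ is continuous in $\lambda>0$.

**Algorithm B** For $k\le k_m$, let $f_k$ minimize $\sum_{i\in J}\phi(y_i\pi f(x_i))$ over $B_{R_k}$. Let $\hat d_{jk}$ be the fraction of the $M=\lceil m^u\rceil$ unlabelled points at which $\operatorname{sgn}f_j\ne\operatorname{sgn}f_k$. Return $\operatorname{sgn}f_{\hat k}$, where $\hat k$ is the largest $k\le k_m$ satisfying

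$$\hat d_{jk}\le(\Delta_j^\tau+M^{-1})\log^2m\qquad\text{for all }j\le k. \tag{2.2}$$

For $u=0$ this test always passes, so no unlabelled point is needed. The test is a form of Lepskii's method [8], which has been used for kernel methods in [2] and for domain adaptation in [17]. The minimization in Algorithm B is not convex, and we make no claim about its computational cost.

**Theorem 3** *Let $K$ be a Lipschitz Mercer kernel on a compact metric space, let $0\le\tau\le1$, and let $\theta$ be feasible. Then Algorithm A attains $T_\theta$ and Algorithm B attains $U_\theta$.*

## 3 Error analysis

We assume throughout that $m$ is large. Constants in $\lesssim$ do not depend on $m$ or on the problem within a fixed class. *With high probability* means with probability tending to one, uniformly over that class.

### 3.1 Estimating drift and sample errors

The conditional excess loss of $f$ is

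$$\psi_f=\frac{1+f_\rho}2\phi(f)+\frac{1-f_\rho}2\phi(-f)-1+|f_\rho|\ \ge0.$$

It equals $|f_\rho|\,|f-f_c|$ when $|f|\le1$. Put $e(f)=\int\psi_f\,d\rho_X$. For $S\in\{I,J\}$, put

$$e_S(f)=\frac1{|S|}\sum_{i\in S}\int\psi_f\,d\rho_X^{(i)},\qquad
\hat e_S(f)=\frac1{|S|}\sum_{i\in S}\big[\phi(y_if(x_i))-\phi(y_if_c(x_i))\big].$$

Projection never increases the loss. From (1.1) we get Zhang's comparison inequality [18],

$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le e(\pi f). \tag{3.1}$$

Taking $\lambda=\Delta^{1/\beta}$ in (1.4) gives, for every $0<\Delta\le1$, a function $g_\Delta$ with

$$e(g_\Delta)\lesssim\Delta,\qquad\|g_\Delta\|_K\lesssim\Delta^{-1/a}. \tag{3.2}$$

**Lemma 1** *Let $K$ be Lipschitz, $R\ge1$ and $f\in B_R$. Then*

$$|e_J(\pi f)-e(\pi f)|\lesssim m^{-b}R^s,\qquad |e_I(f)-e(f)|\lesssim m^{-\bar b}R\log m.$$

*Both differences vanish when $b=\infty$.*

*Proof* The reproducing property gives $\|f\|_\infty\lesssim R$ and $|f(x)-f(x')|\lesssim R\,d(x,x')$. Hence
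$$|\pi f(x)-\pi f(x')|\lesssim\min\{1,R\,d(x,x')\}\le R^sd(x,x')^s.$$
It follows that $\|\psi_{\pi f}\|_{C^s}\lesssim R^s$ and $\|\psi_f\|_{C^s}\lesssim R$. Now apply (1.3), using $i>m/2$ on $J$ and $\sum_{i\le m}i^{-b}\le m^{1-\bar b}(1+\log m)$. □

The next estimate is the usual covering argument, as in [16, Section 3.3].

**Lemma 2** *There is a constant $C$ such that, with high probability,*

$$|\hat e_S(\pi f)-e_S(\pi f)|\le\tfrac12e_S(\pi f)+C\Delta_k$$

*for all $k\le k_m$, $f\in B_{R_k}$ and $S\in\{I,J\}$.*

*Proof* For a fixed $|f|\le1$, the summands of $\hat e_S(f)$ are $y_i(f_c-f)(x_i)$. They are bounded by 2. By (1.5) and Jensen's inequality, their average second moment is at most $Le_S(f)^\tau$.

Apply Bernstein's inequality to the projections of a minimal $\Delta_k$-net of $B_{R_k}$. By (2.1), outside an event of probability $2/m$, all their deviations are
$$\lesssim\big(e_S(f)^\tau\Delta_k^{2-\tau}\big)^{1/2}+\Delta_k^{2-\tau}.$$
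By Young's inequality they are at most $\frac12e_S(f)+C\Delta_k$. Passing from the net to the ball changes $e_S$ and $\hat e_S$ by at most $\Delta_k$. Finally, take a union bound over the $O(\log m)$ pairs $(k,S)$. □

### 3.2 Problems supported on rays

For the rest of this section, $K$ is Gaussian, $\tau<1$, and $X$ is one of the cubes in Theorems 1 and 2. After a translation, $X$ contains a ball $\{x\in\mathbb R^n:|x|\le2\ell\}$ with $0<\ell\le1$. The Hilbert cube contains such a ball for every $n$.

We use two standard facts about Gaussian spaces [13, Chapter 4].

- On the ball, each partial derivative of $f\in\mathcal H_K$ is bounded by a constant times $\|f\|_K$.
- Each polynomial times $e^{-|x|^2/(2\sigma^2)}$ agrees on the ball with a function in $\mathcal H_K$.

A *ray* is a segment $\{v\omega:\ell\le v\le2\ell\}$ with $|\omega|=1$. Take finitely many rays at mutual distance $\gtrsim h$, and call each one positive or negative. Let $0<\gamma_\pm\le h^s\le1$. Set

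$$f_\rho(0)=1,\qquad f_\rho=\gamma_+\text{ on positive rays},\qquad f_\rho=-\gamma_-\text{ on negative rays}. \tag{3.3}$$

These values have a bounded Hölder seminorm. McShane's extension followed by $\pi$ gives a regression function on $X$ with $\|f_\rho\|_{C^s}\lesssim1$.

**Lemma 3** *Let $\nu$ be a probability measure on the origin and the rays. Suppose the positive and negative rays have total masses at most $\mu_+$ and $\mu_-$.*

(a) *If $\mu_\pm^{1-\tau}\lesssim\gamma_\pm^\tau$, then (1.5) holds with $L\lesssim1$.*

(b) *Let $\ell_\pm\in[\ell,2\ell]$ and $|\ell_+-\ell_-|=t>0$. There are $g,g^*\in\mathcal H_K$ with $\|g\|_K\lesssim1$ and $\|g^*\|_K\lesssim1/t$. Both equal 1 at the origin and on the sphere of radius $\ell_+$. On the sphere of radius $\ell_-$, $g=1$ and $g^*=-1$.*

(c) *Suppose the positive and negative masses lie on these respective spheres and $\gamma_-\mu_-\le t^a$. Then $\rho_X=\nu$ satisfies (1.4) with $L\lesssim1$.*

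*Proof* (a) Let $V_\pm\le2\mu_\pm$ be the integral of $|f-f_c|$ over the rays of one sign. Then $V_\pm\le(2\mu_\pm)^{1-\tau}V_\pm^\tau\lesssim(\gamma_\pm V_\pm)^\tau$. The same holds at the origin with $\mu=\gamma=1$. Add the three bounds and use $(f-f_c)^2\le2|f-f_c|$.

(b) Take $g(x)=q(|x|^2)e^{-|x|^2/(2\sigma^2)}$, where the quadratic $q(v)$ interpolates $e^{v/(2\sigma^2)}$ at $0,\ell_+^2,\ell_-^2$. Its divided differences, and hence its coefficients, are bounded. To obtain $g^*$, subtract from $q$ a suitable multiple of $v(v-\ell_+^2)$. The required multiplier is $O(1/t)$.

(c) We have $e(g)\le2t^a$, $e(g^*)=0$ and $\beta=a/(a+2)$. If $\lambda\ge t^{a+2}$, use $g$ and $t^a\le\lambda^\beta$. Otherwise use $g^*$ and $\lambda t^{-2}\le\lambda^\beta$. □

When $\mu_-\le t^a$, the proof of (c) also works with $\|f-f_c\|_{L^1(\nu)}$ in place of $e(f)$. This gives the last assertion of Remark 1.

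We shall use pairs of marginals $P,Q$ with a common $f_\rho$ and $\|P-Q\|_{(C^s)^*}\lesssim m^{-b}$. They define two problems:

$$\begin{aligned}
&\text{first problem:}&&\rho_X=P,\quad\rho_X^{(i)}=P\text{ for all }i;\\
&\text{second problem:}&&\rho_X=Q,\quad\rho_X^{(i)}=P\text{ for }i\le m,\quad\rho_X^{(i)}=Q\text{ for }i>m.
\end{aligned}\tag{3.4}$$

If Lemma 3 applies to both marginals, the problems belong to $\mathcal P_\infty(L)$ and $\mathcal P_b(L)$ with $L$ independent of $m$. Their labelled samples have the same law. We show that success on the first forces failure on the second, in the spirit of constrained risk inequalities [1].

### 3.3 A lower estimate for arbitrary algorithms

**Lemma 4** *Let $0<w<\vartheta$ and $w+\alpha\vartheta\ge b$. Assume that $w>u$ or $w\ge\tau\vartheta$. Suppose the dimension $n$ of the ball satisfies*

$$\eta:=\frac{s(3+2u)}{n-1}\le\min\{(1-\tau)w,\ \vartheta-w\}.$$

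*Then no algorithm with $M=\lceil m^u\rceil$ unlabelled points attains a function with both $\Theta(\infty)>\vartheta+\eta$ and $\Theta(b)>w+\eta$.*

*Proof* Choose $N=\lceil m^{3+2u}\rceil$ unit vectors $\omega_j$ at mutual distance $\gtrsim h=m^{-\eta/s}$. Put $t=m^{-\vartheta/a}$, $\mu_+=m^{-w}$, $\gamma_+=m^{-\eta}$, and

$$(\mu_-,\gamma_-)=\begin{cases}(m^{-\vartheta},\,m^{-\eta}),&\text{if }w>u,\\ (m^{-w},\,m^{w-\vartheta}),&\text{otherwise.}\end{cases}$$

The assumptions give
$$\gamma_\pm\le h^s,\qquad\mu_\pm^{1-\tau}\le\gamma_\pm^\tau,\qquad m^{-\vartheta-\eta}\le\gamma_-\mu_-\le t^a.$$

Give the rays independent uniform signs $\xi_j$, and define $f_\rho$ by (3.3). Let $P_\xi$ put mass $\mu_+/N$ at radius $\ell$ on each positive ray and mass $\mu_-/N$ at radius $\ell+t$ on each negative ray. The remaining mass is at the origin. Let $Q_\xi$ be obtained by exchanging the two radii. Lemma 3 applies to both measures, and
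$$\|P_\xi-Q_\xi\|_{(C^s)^*}\le(\mu_++\mu_-)t^s\le2m^{-b}.$$

We now couple the two problems (3.4). Generate each of the $m+M$ inputs by picking a uniform index $j$ and a uniform number in $[0,1]$. The input lies on ray $j$ if that number is at most $\mu_{\xi_j}$, and at the origin otherwise. Use the same indices, numbers and label randomness in both problems.

If $w>u$, use the same signs as well. Since $M\mu_+\to0$, with high probability all unlabelled points are at the origin. The two data sets then coincide.

Otherwise $\mu_+=\mu_-$. In the second problem, reverse the signs of the rays picked for unlabelled points. The new signs are still uniform and independent of the picks. Since $(m+M)^2/N\to0$, with high probability no index is picked twice. The labelled samples then coincide. So do the unlabelled samples, because reversing a sign undoes the exchange of radii.

In both cases the unpicked rays have the same signs in the two problems. Conditionally on the picks and the first data set, these signs are independent and uniform. There are at least $N/2$ such rays. The classifier computed from the first data set therefore gives one label to at least $N/4$ of their points $(\ell+t)\omega_j$. By Hoeffding's inequality, with high probability at least $N/10$ of these rays have the opposite sign.

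If that label is $1$, the excess error in the first problem is at least $\gamma_-\mu_-/10\ge m^{-\vartheta-\eta}/10$. If it is $-1$, the excess error in the second is at least $\gamma_+\mu_+/10=m^{-w-\eta}/10$. The probabilities of these two failures, averaged over the signs, have sum at least $1-o(1)$. They cannot both tend to zero uniformly. □

### 3.4 Lower estimates along the regularization path

For scheme (1.2), a two-dimensional disc suffices. Fix $0<\vartheta<1$ and a small $\eta>0$, and put

$$N=\lceil m^\eta\rceil,\qquad\gamma_+=\gamma_-=\gamma=N^{-s},\qquad t=m^{-\vartheta/a},\qquad\mu_-=m^{-\vartheta}.$$

Take the directions $\omega_j=(\cos(\pi j/N),\sin(\pi j/N))$ for $0\le j<2N$. Even rays are positive and odd rays are negative.

The *positive sites* are $\ell\omega_j$ for even $j$, and the *negative sites* are $(\ell+t)\omega_j$ for odd $j$. Let $P$ spread masses $\mu_+$ and $\mu_-$ evenly over these two sets, with the rest at the origin. The value of $\mu_+$ is chosen below. Write

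$$\bar f(v)=\frac1N\sum_{j\text{ even}}f(v\omega_j),$$

and let $c_0>0$ be the minimum of $K$ on the disc.

**Lemma 5** *Suppose the sample lies in the disc, all labels at the origin are 1, and the sum of the labels at each positive site is positive. Let $S$ be the total of these sums. Suppose fewer than $c_0S$ sample points lie away from the origin and the positive sites.*

*If $\lambda\ge m^{-A}$ and $f=f_{\mathbf z,\lambda}$ classifies all $2N$ sites correctly, then, for large $m$,*

$$\bar f(\ell)\ge\frac1N,\qquad\bar f(\ell+t)\le\frac1{4N}. \tag{3.5}$$

*Proof* The optimality condition for (1.2) is
$$2\lambda mf=\sum_ic_iy_iK_{x_i},\qquad0\le c_i\le1,$$
with $c_i=1$ whenever $y_if(x_i)<1$. We know that $f\ge0$ at the positive sites. Suppose that also $f<1$ at all of them. Then $c_i=1$ for every sample point there, so these sites contribute at least $c_0S$ throughout the disc. The origin contributes a nonnegative amount, and the other points contribute more than $-c_0S$. Thus $f>0$ at the negative sites, a contradiction. Hence $f\ge1$ at some positive site, which gives the first inequality.

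On the circle of radius $\ell+t$, the $k$th angular derivative of $f$ is at most $C_k\|f\|_K\le C_km^{A/2}$. An average over $N$ equally spaced angles differs from the circular mean only through Fourier coefficients at nonzero multiples of $N$. For $k\ge2$, the even and odd averages therefore differ by $O(N^{-k}m^{A/2})$. This is below $1/(4N)$ for a sufficiently large fixed $k$. The odd average is negative, so the second inequality follows. □

By (3.5), an accurate solution falls steeply next to the positive sites. A small displacement of their mass then causes errors.

**Lemma 6** *Let $0<w<\vartheta<1$ and $w+\alpha\vartheta\ge b$. No parameter rule attains a function with both $\Theta(\infty)>\vartheta$ and $\Theta(b)>w$.*

*Proof* Take $\mu_+=m^{-w}$. Obtain $Q$ from $P$ by moving the positive sites to radius $\ell+2t$. Then $\|P-Q\|_{(C^s)^*}\le\mu_+(2t)^s\le2m^{-b}$. For small $\eta$, Lemma 3 applies to both measures, so we have a pair (3.4).

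Also for small $\eta$, the quantity $m\mu_-\gamma^2/N$ grows like a positive power of $m$, while $\mu_-/(\mu_+\gamma)\to0$ and $Nt\to0$. By Bernstein's inequality, with high probability every site's label sum is within a factor 2 of its mean, and at most $2m\mu_-$ sample points lie at negative sites. On this event the sample satisfies the hypotheses of Lemma 5.

On the same event, $g^*$ of Lemma 3 equals the majority label at every sampled location, so it minimizes $\mathcal E_{\mathbf z}$. Consequently $\|f_{\mathbf z,\lambda}\|_K\le\|g^*\|_K\lesssim1/t$ for every $\lambda$.

Let $f$ be the solution selected by the rule. If it misclassifies a site, its excess error in the first problem is at least $\gamma\mu_-/N\gtrsim m^{-\vartheta-2\eta}$. Otherwise, (3.5) and Taylor's formula give

$$\bar f(\ell+2t)\le2\bar f(\ell+t)-\bar f(\ell)+Ct^2\|f\|_K\le-\frac1{2N}+C't<0.$$

Then $f$ misclassifies a positive atom of $Q$. Its excess error in the second problem is at least $\gamma\mu_+/N\gtrsim m^{-w-2\eta}$. Since $\eta$ can be arbitrarily small, the assertion follows. □

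A steep solution also pays a large hinge loss on displaced sample points. This gives a second restriction, which persists for every finite $b>1$.

**Lemma 7** *Let $b<\infty$ and $\frac a{1+a}\bar b<\vartheta<1$. No parameter rule attains a function with $\Theta(b)>\vartheta$.*

*Proof* By the assumption on $\vartheta$, we can choose $\zeta>0$ with

$$\zeta<\vartheta/a-(\bar b-\vartheta)_+,\qquad s\zeta<\bar b/2. \tag{3.6}$$

Put $\delta=m^{-\zeta}$, and fix an integer $k\ge2$ with $(k-1)\zeta\ge A/2$. The exponent $\eta$ will be small in terms of these choices.

Let $\rho_X=P$ with $\mu_+=\gamma^{1/(1-\tau)}$. To form $\rho_X^{(i)}$, remove the fraction $p_i=\min\{1,i^{-b}\delta^{-s}\}$ of the mass at each positive site. Divide it equally among $k$ *new sites* on the same ray, at radii $\ell+\delta,\dots,\ell+k\delta$. The distance from $P$ is at most $p_i(k\delta)^s\le k^si^{-b}$. By Lemma 3, this problem belongs to $\mathcal P_b(L)$ for a fixed $L$.

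The sum $W=\sum_{i\le m}p_i$ satisfies
$$\max\{m^{1-\bar b},\lfloor\delta^{-s/b}\rfloor\}\le W\le m^{1-\bar b/2}.$$
For small $\eta$, Bernstein's inequality gives the following with high probability.

- Each positive site has label sum at least $m\mu_+\gamma/(4N)$.
- Each new site carries at least $W\mu_+/(8kN)$ sample points of each label.
- The new and negative sites together carry at most $2(W+m\mu_-)$ points.

For small $\eta$ we also have $W+m\mu_-=o(m\mu_+\gamma)$, so Lemma 5 applies.

Suppose that $\lambda\ge m^{-A}$ and that $f=f_{\mathbf z,\lambda}$ classifies all $2N$ original sites correctly. By (3.5),

$$\max_{[\ell,\ell+t]}|\bar f'|\ge\frac1{2Nt}. \tag{3.7}$$

Thus $\|f\|_K>\|g\|_K$ for the function $g$ of Lemma 3, and (1.2) implies $\mathcal E_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(g)$. The function $g$ is bounded, and it minimizes the total loss at the origin and at each positive site. Hence the total loss of $f$ at the new sites is $\lesssim W+m\mu_-$. Both labels occur at each new site with the multiplicity listed above, so

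$$\max_{1\le j\le k}|\bar f(\ell+j\delta)|\lesssim\frac N{\mu_+}\big(1+m^{\bar b-\vartheta}\big).$$

Interpolate $\bar f$ at these $k$ radii by a polynomial of degree $k-1$. On $[\ell,\ell+k\delta]$ the derivative of this polynomial is $\lesssim\delta^{-1}$ times the last maximum. By Rolle's theorem, the derivative of the remainder is $\lesssim\delta^{k-1}\|f\|_K\le1$. Since $t\le\delta$, comparison with (3.7) yields

$$m^{\vartheta/a}\lesssim N^2\mu_+^{-1}m^{\zeta+(\bar b-\vartheta)_+}.$$

As $N^2\mu_+^{-1}=m^{O(\eta)}$, this contradicts (3.6) for small $\eta$.

Therefore, with high probability, every $\lambda\ge m^{-A}$ misclassifies an original site. The excess error is then at least $\gamma\mu_-/N\gtrsim m^{-\vartheta-2\eta}$, with $\eta$ arbitrarily small. □

## 4 Deriving learning rates

*Proof of Theorem 3* We work on the event of Lemma 2. All drift terms are zero when $b=\infty$.

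*Algorithm A.* Let $f$ be its solution and $R=R_{k_m}$. Either $\|f\|_K=R$ or $\lambda=(mR^2)^{-1}$. In both cases,

$$\mathcal E_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(g)+1/m\qquad\text{for all }g\in B_R. \tag{4.1}$$

Put $\Delta=\max\{\Delta_{k_m},m^{-a\bar b/(1+a)}\}$ if $b<\infty$, and $\Delta=\Delta_{k_m}$ if $b=\infty$. The function $g=g_\Delta$ of (3.2) lies in $B_R$. For finite $b$ we have $m^{-\bar b}\Delta^{-1/a}\le\Delta$, so in all cases Lemma 1 gives $e_I(g)\lesssim\Delta\log m$.

The variable $\hat e_I(g)-\hat e_I(\pi g)$ is nonnegative and has mean at most $e_I(g)$. Apply Markov's inequality to it, and apply Lemma 2 to $\pi g$. This gives $\hat e_I(g)\lesssim\Delta\log^2m$ with high probability. By (4.1) and Lemma 2, also $e_I(\pi f)\lesssim\Delta\log^2m$.

Since $\psi_{\pi f}\ge0$, we have $e_J(\pi f)\le2e_I(\pi f)$. Lemma 1 now gives
$$e(\pi f)\lesssim\Delta\log^2m+m^{-b}R^s.$$
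Here $R^s=m^{\alpha\theta+o(1)}$ and $\frac a{1+a}=\frac{2\beta}{1+\beta}$. Together with (3.1) and the trivial bound $\mathcal R\le1$, this shows that $T_\theta$ is attained.

*Algorithm B.* Let $E_k$ be the excess misclassification error of $\operatorname{sgn}f_k$. Compare $f_k$ with $g_{\Delta_k}\in B_{R_k}$, and apply Lemmas 1 and 2 to both projections. We obtain

$$E_k\lesssim(\Delta_k+m^{-b}\Delta_k^{-\alpha})\log m,\qquad k\le k_m. \tag{4.2}$$

Let $d_{jk}=\rho_X\{\operatorname{sgn}f_j\ne\operatorname{sgn}f_k\}$. Conditionally on $\mathbf z$, Bernstein's inequality shows that with high probability, for all $j$ and $k$,

$$\hat d_{jk}\le2d_{jk}+\frac{C\log m}M,\qquad d_{jk}\le2\hat d_{jk}+\frac{C\log m}M. \tag{4.3}$$

Let $k^*$ be the largest $k\le k_m$ with $\Delta_k^{1+\alpha}\ge m^{-b}$. Then
$$\Delta_{k^*}\le\max\{\Delta_{k_m},2m^{-b/(1+\alpha)}\}.$$
For $j\le k^*$, (4.2) and (1.5) give $\rho_X\{\operatorname{sgn}f_j\ne f_c\}\lesssim\Delta_j^\tau\log m$. By (4.3), the index $k^*$ passes test (2.2). Thus $\hat k\ge k^*$.

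Fix $j$ with $k^*\le j\le k_m$. If $\hat k\le j$, then (4.2) gives

$$E_{\hat k}\lesssim(\Delta_{k^*}+m^{-b}\Delta_j^{-\alpha})\log m. \tag{4.4}$$

If $\hat k>j$, we use $E_{\hat k}\le E_j+d_{j\hat k}$ together with (2.2) and (4.3). In either case,

$$E_{\hat k}\lesssim(\Delta_{k^*}+m^{-b}\Delta_j^{-\alpha}+\Delta_j^\tau+M^{-1})\log^2m. \tag{4.5}$$

For $b=\infty$, (4.4) with $j=k_m$ gives the exponent $\theta$. For finite $b$ it gives $\min\{\theta,b-\alpha\theta\}$, because $b/(1+\alpha)$ is a convex combination of these two numbers. This equals $U_\theta(b)$ when $\theta\le b/(\tau+\alpha)$.

When $\theta>b/(\tau+\alpha)$, we also use (4.5) with the largest $j$ such that $\Delta_j\ge m^{-b/(\tau+\alpha)}$. This index lies between $k^*$ and $k_m$. Since $\frac\tau{\tau+\alpha}\le\frac1{1+\alpha}$, we obtain the exponent $\min\{u,\frac{\tau b}{\tau+\alpha}\}$. The larger of the two exponents is at least $U_\theta(b)$. □

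*Proof of sufficiency in Theorems 1 and 2* The Gaussian kernel is Lipschitz, since $\|K_x-K_{x'}\|_K\le|x-x'|/\sigma$. It has the expansion $K(x,x')=\sum_{\mathbf k}\varphi_{\mathbf k}(x)\varphi_{\mathbf k}(x')$ over finitely supported multi-indices, where
$$\varphi_{\mathbf k}(x)=e^{-|x|^2/(2\sigma^2)}\prod_j\frac{(x_j/\sigma)^{k_j}}{\sqrt{k_j!}}.$$
On the Hilbert cube, for every $p>0$,
$$\sum_{\mathbf k}\|\varphi_{\mathbf k}\|_\infty^p\le\prod_{j\ge1}\sum_{k\ge0}\frac{(2^{-j}/\sigma)^{pk}}{(k!)^{p/2}}<\infty.$$
On $[0,1]^n$ the corresponding product has finitely many factors and is also finite.

Each $f\in B_1$ is a series in the $\varphi_{\mathbf k}$ with coefficients in $[-1,1]$. For any $q>0$, keeping the $O(\eta^{-q})$ functions of largest supremum norm leaves an error at most $\eta/2$. Rounding their coefficients then gives $\log\mathcal N(\eta)\lesssim\eta^{-q}\log(2/\eta)$ for $\eta\le1$. Every $r>0$ is therefore a complexity exponent, and Theorem 3 applies to every $\theta\le\frac1{2-\tau}$. □

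*Proof of necessity in Theorems 1 and 2* Suppose $\Theta$ is attained, and put $\theta=\sup_b\Theta(b)$. Since $\mathcal P_\infty(L)\subset\mathcal P_b(L)$, every value $\Theta(b)$ is also achieved for identical sampling.

The bound $\theta\le\frac1{2-\tau}$ is the classical two-point bound (compare [9]). Put mass $\mu=\frac12m^{-\tau/(2-\tau)}$ at one point of a ray and the rest at the origin. At that point let $f_\rho=\pm\gamma$, where $\gamma=\frac12m^{-(1-\tau)/(2-\tau)}$. By Lemma 3 with $t=\ell$, both problems lie in a fixed $\mathcal P_\infty(L)$; here (1.4) follows by using $g^*$. The Kullback–Leibler divergence between their data is at most $4m\mu\gamma^2=\frac12$. By Pinsker's inequality, one of them has excess error at least $\mu\gamma=\frac14m^{-1/(2-\tau)}$ with probability at least $\frac14$.

Hence $\theta\le\frac1{2-\tau}<1$, and we may replace $\Theta(\infty)$ by $\theta$. Fix $b<\infty$.

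*Theorem 1.* Lemma 7 gives $\Theta(b)\le\frac{2\beta\bar b}{1+\beta}$. Suppose $\Theta(b)>(b-\alpha\theta)_+$, and choose $w$ strictly between these numbers. Any $\vartheta<\theta$ sufficiently close to $\theta$ satisfies $w<\vartheta$ and $w+\alpha\vartheta\ge b$. This contradicts Lemma 6. Thus $\Theta\le T_\theta$.

*Theorem 2.* Suppose $\Theta(b)>U_\theta(b)$. Since $\Theta(b)\le\theta$, we can choose $w$ with
$$\max\left\{b-\alpha\theta,\ \min\left\{u,\frac{\tau b}{\tau+\alpha}\right\}\right\}<w<\Theta(b).$$
If $w>u$, take $\vartheta<\theta$ close to $\theta$, as before. Otherwise $w>\frac{\tau b}{\tau+\alpha}$, and we can choose $\vartheta$ with
$$\max\left\{w,\frac{b-w}\alpha\right\}<\vartheta<\min\left\{\theta,\frac w\tau\right\},$$
where $w/0=\infty$. In both cases Lemma 4 applies for all large $n$. Its $\eta$ tends to zero, so eventually $\theta>\vartheta+\eta$ and $\Theta(b)>w+\eta$. This excludes both statement 1 and statement 2. Thus $\Theta\le U_\theta$. □

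*Proof of Corollary 1* By Theorem 1, no rule exceeds $\frac{ab}{1+a}$. Achieving this value at $b_2$ requires $\theta\ge\frac{ab_2}{1+a}$. Achieving it at $b_1$ then requires
$$\frac{b_1}{1+a}\ge\alpha\theta\ge\frac{sb_2}{1+a}.$$
Conversely, $\theta=\frac{ab_2}{1+a}$ is at most $\frac1{2-\tau}$ and gives $T_\theta(b)=\frac{ab}{1+a}$ for all $b\in[sb_2,b_2]$. The case $b_1=b_2$ gives the assertion about a single $b$. □
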